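# When Single Linkage Scaling Separates Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single Linkage Scaling embeds a finite pseudometric space in $\mathbb R^m$ by fitting its single linkage distances in least squares. We ask whether the globally optimal embeddings display the clusters from which this loss was built. We first show that they are $6$-Lipschitz, for every number of points and every dimension. No such bound holds for Metric Multidimensional Scaling or for Path Scaling with any fixed path length. We then determine how well separated a cluster of $k$ points among $n$ must be to guarantee that its image has diameter smaller than its distance to every other point. On the line, the required separation ratio is exactly $3(k-1)/(k+1)$. In every fixed dimension $m\ge2$, it has order $\min(\sqrt n,\,n/k)$. In particular, a cluster with an arbitrarily large separation ratio can be visible in every optimal embedding on the line and in no optimal embedding in the plane.

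## 1 Introduction

Consider a dataset containing a group of points that are joined by short steps and lie far from everything else. We would like a low dimensional picture of the dataset to show this group. One approach is to cluster the data first, and then to minimize a loss that depends only on the clustering. A loss that encodes the clusters perfectly need not have minimizers that display them, however. We study two properties of the minimizers:

- **Cohesion:** points that are joined by short steps are embedded close together.
- **Separation:** a cluster that is far from the other points, relative to its own scale, is still far from them in the embedding.

### 1.1 Single Linkage Scaling

Shiebler [11] factors a manifold learning algorithm into a hierarchical clustering functor and a functor that turns clusterings into losses. Keeping the least squares loss and varying the clustering functor produces a spectrum of algorithms.

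Let $(X,d)$ be a pseudometric space with $n$ points. Given dissimilarities $u_{ij}=u_{ji}\ge0$ with $u_{ii}=0$, the **stress** of an embedding $x=(x_i)_{i\in X}$ in $\mathbb R^m$ is
$$\sigma(x)=\sum_{i<j}\big(u_{ij}-|x_i-x_j|\big)^2 .$$
In **$t$-Path Scaling**, $u_{ij}$ is the least $\delta$ such that $i$ and $j$ are joined by at most $t$ steps of length at most $\delta$. The case $t=1$ is Metric Multidimensional Scaling. Allowing any number of steps gives **Single Linkage Scaling**, for which $u\le d$ is an ultrametric. Shiebler introduced this algorithm to draw connected groups of points together, and supported it with experiments on simulated DNA sequences.

An embedding is **optimal** if it is a global minimizer of $\sigma$. All of our results concern optimal embeddings.

### 1.2 Summary of Contributions

In Section 2 we prove that every optimal Single Linkage Scaling embedding satisfies $|x_i-x_j|\le6u_{ij}$. We also show that, for every fixed $t$ and $m$, optimal $t$-Path Scaling embeddings can stretch a distance by an arbitrarily large factor.

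In Section 3 we define the separation ratio $\operatorname{sep}_m(n,k)$ above which a $k$-point cluster must be visible in every optimal Single Linkage Scaling embedding. Our main result is that, for $2\le k<n$,
$$\operatorname{sep}_1(n,k)=\frac{3(k-1)}{k+1},$$
$$c_m\min\Big(\sqrt n,\frac nk\Big)\le \operatorname{sep}_m(n,k)\le92\min\Big(\sqrt n,\frac nk\Big)\qquad(m\ge2),$$
where $c_m>0$ depends only on $m$. The most substantial parts are the upper bound of order $\sqrt n$ and the construction giving the lower bound. The Appendix contains all proofs.

### 1.3 Related Work

Carlsson and Mémoli [2] characterize single linkage through functoriality, and Culbertson et al. [3] study the overlapping clustering functors behind Path Scaling. Shiebler [11] compares the resulting losses and bounds how their values respond to noise. We study the geometry of their minimizers.

Several authors prove cluster recovery for other embedding methods. Little et al. [9] treat classical, spectral scaling, and Jiang et al. [8] apply spectral scaling to a path distance. Arora et al. [1] treat t-SNE when clusters are large and their internal distances are concentrated. Our definition of visibility is a variant of theirs. Tree Preserving Embedding, due to Shieh et al. [12], obtains separation by making preservation of the single linkage tree a constraint. Single Linkage Scaling has no such constraint.

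The closest structural results concern related losses. Demaine et al. [7] bound the diameter of an entire optimal Kamada–Kawai layout of a graph. Murray and Pickarski [10] show that optimal embeddings are deterministic for a broad class of losses, and can be discontinuous for a quartic loss. Our Proposition 2 builds on the mechanism in their examples, where a light point chooses between nearly tied positions. We know of no earlier bound on cluster diameters or gaps for Single Linkage Scaling in dimension two or more.

We use two classical tools. Lemma 1 is de Leeuw's majorization inequality [5], which also gives his observation that dissimilar points do not coincide at a minimum [6]. The reduction of one dimensional scaling to a choice of order is due to Defays [4]. We regard the description of optimal orders in Proposition 3 as part of classical seriation theory, and prove it for completeness.

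### 1.4 Preliminaries on Clusters

Except in Proposition 2, $u$ denotes the single linkage ultrametric. We allow distinct points to have distance zero.

A **cluster** is a proper subset $C\subset X$ that is a connected component of the Vietoris–Rips complex at some scale. Its **height** and **isolation** are
$$h=\max_{i,l\in C}u_{il},\qquad H=\min_{i\in C,\ j\notin C}d(i,j).$$
These are the scales at which $C$ forms and at which it merges with another component, so $h<H$. The diameter of $C$ under $d$ may be much larger than either. For $j\notin C$, the number $u_{ij}$ is the same for all $i\in C$. We denote it by $u_j$, and note that $u_j\ge H$.

Given an embedding, the **diameter** and **gap** of $C$ are
$$D=\max_{i,l\in C}|x_i-x_l|,\qquad r=\min_{i\in C,\ j\notin C}|x_i-x_j|.$$
We call $C$ **visible** if $r>D$.

## 2 Cohesion

A single pair of points contributes only one of the $\binom n2$ terms of the stress. It therefore seems that an optimal embedding could sacrifice that pair to improve the other terms. For Single Linkage Scaling it can do so only by a constant factor.

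**Proposition 1.** *In every dimension, every optimal Single Linkage Scaling embedding satisfies*
$$|x_i-x_j|\le 2(1+\sqrt3)\,u_{ij}\le 6\,d(i,j)\qquad\text{for all }i,j\in X.$$
*In particular, every cluster has $D\le6h$.*

Intuitively, all points of a cluster see the same loss from the rest of the dataset. A position that suits one of them suits all of them, so only the terms inside the cluster can push them apart.

### 2.1 The Rest of the Path Spectrum

Limiting the number of steps destroys this property.

**Proposition 2.** *Fix $m\ge1$, $t\ge1$ and $L>0$. There is a finite pseudometric space with points $a,a'$ at positive distance such that every optimal $t$-Path Scaling embedding in $\mathbb R^m$ has $|x_a-x_{a'}|>L\,d(a,a')$.*

## 3 Separation

Cohesion does not imply visibility, because an embedding may shrink the gap around a cluster far more than it shrinks the cluster itself.

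**Definition 3.1.** For $2\le k<n$, the **separation threshold** $\operatorname{sep}_m(n,k)$ is the least $s\ge1$ with the following property. In every pseudometric space with at most $n$ points, every $k$-point cluster with $H>sh$ is visible in every optimal Single Linkage Scaling embedding in $\mathbb R^m$.

### 3.1 Embeddings on the Line

Call a total order $\prec$ on $X$ **compatible** if every cluster is an interval. These are the leaf orders of the dendrogram.

**Proposition 3.** *Up to translation, the optimal embeddings in $\mathbb R$ are exactly*
$$x_i=\frac1n\Big(\sum_{j\prec i}u_{ij}-\sum_{j\succ i}u_{ij}\Big),$$
*where $\prec$ is compatible. In these embeddings a $k$-point cluster satisfies*
$$D\le\frac{2(k-1)h}{n},\qquad r\ge\frac{(k+1)H-(k-1)h}{n}.$$
*Moreover, $\operatorname{sep}_1(n,k)=3(k-1)/(k+1)$.*

Both bounds contain a factor of about $k/n$, which cancels when we compare them.

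### 3.2 A Guarantee in Every Dimension

Write $\Lambda=\min(\sqrt n,\,n/k)$.

**Proposition 4.** *Let $C$ be a $k$-point cluster in an $n$-point space. In every dimension, every optimal embedding satisfies*
$$46\,\Lambda\,h\,(r+D)\ge HD .$$
*In particular, $C$ is visible whenever $H>92\Lambda h$.*

Intuitively, the term $n/k$ appears because $k$ points repel an outside point to a distance of order $kH/n$. For a two-point cluster, that argument alone requires $H/h$ to have order $n$.

The term $\sqrt n$ has a different source. A cluster can spread out only where its loss from the outside is almost flat. A nearby outside point creates a sharp ridge in that loss. The remaining points cannot conceal this ridge, because they are themselves free to move.

### 3.3 Clusters That Are Not Visible

The guarantee cannot be improved beyond a constant, even in the plane.

**Proposition 5.** *For every $m\ge2$ there are constants $c_m,\Lambda_m>0$ with the following property. Suppose $2\le k<n$ and $\Lambda\ge\Lambda_m$. Then some ultrametric space with at most $n$ points has a $k$-point cluster $C$ with $H/h\ge c_m\Lambda$ and a point $y\notin C$ such that every optimal embedding in $\mathbb R^m$ satisfies*
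$$|x_y-x_i|<\tfrac34D\qquad\text{for all }i\in C.$$

Intuitively, we arrange four heavy groups of points in a rhombus whose center is the best position for both $C$ and $y$. The loss holds $y$ firmly there, but is nearly flat for $C$ in one direction. The cluster splits along this direction, and $y$ stays between its two halves.

Since the threshold is at least $1$ by definition, we can decrease $c_m$ to cover the case $\Lambda<\Lambda_m$. Propositions 4 and 5 then give our main result.

**Proposition 6.** *For every $m\ge2$ there is $c_m>0$ such that, for all $2\le k<n$,*
$$c_m\min(\sqrt n,\,n/k)\le\operatorname{sep}_m(n,k)\le92\min(\sqrt n,\,n/k).$$

## 4 Discussion and Future Work

We have shown that moving to the single linkage end of the path spectrum gives a guarantee about the embeddings themselves: every pair of points obeys a uniform Lipschitz bound. Separation behaves differently. Once $H/h\ge3$, the cluster in Proposition 5 is visible in every optimal embedding on the line, and in no optimal embedding in $\mathbb R^m$. Adding dimensions can only lower the optimal stress, but it can make the picture of a cluster worse.

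Several questions remain. We have not optimized the constants $6$ and $92$, or determined how the threshold behaves when $m$ grows with $n$. Our examples use groups of very different sizes at very different scales. The threshold may be smaller for equally sized clusters at a common distance from one another, a setting closer to the experiments in [11]. Finally, our arguments use global optimality, and it would be useful to know which conclusions hold for the local minimizers found in practice.

## Appendix: Proofs

We call points **copies** of one another if their mutual dissimilarities vanish and their dissimilarities to all other points agree. Copies coincide in an optimal embedding. Otherwise, moving all of them to whichever of their positions has the least stress against the other points would be a strict improvement.

**Lemma 1.** *Let $z$ be any embedding. Choose vectors $e_{ij}=-e_{ji}$ of norm at most $1$ with $\langle e_{ij},z_i-z_j\rangle=|z_i-z_j|$, and put*
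$$g_i(z)=\sum_{j\ne i}(z_i-z_j-u_{ij}e_{ij}).$$
*Then $\sum_i|g_i(z)|^2\le n\,(\sigma(z)-\min\sigma)$.*

*Proof.* We have $|z_i+v_i-z_j-v_j|\ge|z_i-z_j|+\langle e_{ij},v_i-v_j\rangle$ and $\sum_{i<j}|v_i-v_j|^2\le n\sum_i|v_i|^2$. Hence
$$\sigma(z+v)\le\sigma(z)+2\sum_i\langle g_i,v_i\rangle+n\sum_i|v_i|^2 .$$
Take $v_i=-g_i/n$. ∎

At an optimum, every $g_i$ thus vanishes for every admissible choice of the $e_{ij}$. This forces $x_i\ne x_j$ whenever $u_{ij}>0$.

### A.1 Proof of Proposition 1

Let $x$ be optimal. Let $C$ be a cluster or all of $X$, with $k$ points and height $h$. Let $x^z$ be the embedding obtained by moving all of $C$ to $z$, and put
$$V(z)=\sum_{j\notin C}(u_j-|z-x_j|)^2,\qquad\Gamma(z)=\sigma(x^z)-\sigma(x)\ge0 .$$
The functions $\Gamma$ and $kV$ differ by a constant.

**Lemma 2.** *We have $D\le2(1+\sqrt3)h$, and $\Gamma(x_i)\le3k^2hD$ for every $i\in C$.*

*Proof.* Let $\bar x$ be the centroid of the image of $C$, and let $R_i=|x_i-\bar x|$. Let $S^2$ and $\bar V$ be the averages over $C$ of $R_i^2$ and $V(x_i)$. Let $\delta$ be the average of $|x_i-x_l|$ over all $k^2$ ordered pairs in $C$. Then
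$$\Gamma(z)=k(V(z)-\bar V)+G,\qquad G=\sum_{\substack{i,l\in C\\i<l}}\big(2u_{il}|x_i-x_l|-|x_i-x_l|^2\big)\le k^2(h\delta-S^2).$$
Averaging $\Gamma(x_i)\ge0$ over $C$ gives $G\ge0$. Hence $\delta^2\le2S^2\le2h\delta$, so $\delta\le2h$.

Moving the single point $i$ to $z$ cannot decrease the stress. Adding $|z-x_i|^2$ to the resulting bound gives
$$V(x_i)-V(z)\le k\big(|z-\bar x|^2-R_i^2\big)+2\sum_{l\in C}u_{il}\big(|x_i-x_l|-|z-x_l|\big).$$
Average this over the $k$ positions $z$ of the points of $C$. By convexity, the average of $|z-x_l|$ is at least $|\bar x-x_l|\ge|x_i-x_l|-R_i$. Thus $V(x_i)-\bar V\le k(S^2-R_i^2+2hR_i)$, and
$$0\le\Gamma(x_i)\le k^2\big(h\delta+2hR_i-R_i^2\big).$$
Since $\delta\le2h$, we obtain $R_i\le(1+\sqrt3)h$. Since $\delta\le D$ and $R_i\le D$, we also obtain $\Gamma(x_i)\le3k^2hD$. ∎

To prove Proposition 1, apply Lemma 2 to the component containing $i$ and $j$ at scale $u_{ij}$. ∎

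### A.2 Proof of Proposition 2

Let $v_0,\dots,v_m$ be a regular simplex in $\mathbb R^m$ with unit edges and center $0$. Its circumradius $R$ is less than $1$. Put $f(\zeta)=\sum_j(2-|\zeta-v_j|)^2$. If $|\zeta|=2$, then $f(\zeta)\le(m+1)R^2<f(0)$. So $0$ is not a minimizer, and by symmetry $f$ has two distinct minimizers $z,z'$.

Define two pseudometrics on $\{0,\dots,m,a,a'\}$. In $d_0$, the numbered points are at distance $1$ from one another and at distance $2$ from $a$ and $a'$, while $d_0(a,a')=0$. In $d_1$, distances are those of the Euclidean points $v_0,\dots,v_m,z,z'$. Fix $0<\delta<1$ and put $d_\delta=(1-\delta)d_0+\delta d_1$.

Embed the metric $t\,d_\delta$ isometrically in $\ell_\infty$. Add points dividing each segment between original points into $t$ equal parts, and replace each numbered point by $N$ copies. Between original points, the $t$-path dissimilarity equals $d_\delta$. The subdivision gives one inequality, and the triangle inequality gives the other.

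The optimal stress is $O(N)$ as $N\to\infty$. Thus, after applying isometries, the numbered points converge to $v_0,\dots,v_m$ and the other points remain bounded. Every limit of the positions of $a$ minimizes
$$\sum_j\big(d_\delta(a,j)-|\zeta-v_j|\big)^2=(1-\delta)f(\zeta)+\delta\sum_j\big(|z-v_j|-|\zeta-v_j|\big)^2+\text{const}.$$
The only minimizer is $z$. Likewise $x_{a'}\to z'$. Since $d(a,a')=t\delta|z-z'|$, the stretch of this pair tends to $1/(t\delta)$. Choose $\delta<1/(tL)$ and then take $N$ large. ∎

### A.3 Proof of Proposition 3

For an order $\prec$, put $T_i=\sum_{j\prec i}u_{ij}-\sum_{j\succ i}u_{ij}$, so that $\sum_iT_i=0$. We have $\sum_{i<j}u_{ij}|x_i-x_j|\ge\sum_iT_ix_i$, with equality if $\prec$ sorts $x$. Therefore, for centered $x$,
$$\sigma(x)=\sum_{i<j}u_{ij}^2+\min_\prec\Big(n\sum_i(x_i-T_i/n)^2-\frac1n\sum_iT_i^2\Big).$$
The centered minimizers are the vectors $T/n$ whose orders maximize
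$$\sum_iT_i^2=\sum_{i,j}u_{ij}^2+2\sum_{i\prec j\prec l}\big(u_{ij}u_{il}+u_{il}u_{jl}-u_{ij}u_{jl}\big).$$
An ultrametric triangle has side lengths $\alpha,\beta,\beta$ with $\alpha\le\beta$. Its term in the last sum is $\beta^2$ if $u_{il}=\beta$, and is $2\alpha\beta-\beta^2<\beta^2$ otherwise. All terms are maximal exactly when the order is compatible, and compatible orders exist.

Fix a compatible order. If $j'$ immediately follows $j$, then $T_{j'}-T_j=\sum_l|u_{j'l}-u_{jl}|$. In particular, the order sorts $T$. Suppose $j$ is the last point of $C$. Keeping only the terms with $l\in C\cup\{j'\}$ gives
$$T_{j'}-T_j\ge(k+1)H-(k-1)h .$$
The other end of $C$ is symmetric. If $i$ and $j$ are the first and last points of $C$, then
$$T_j-T_i=\sum_{l\in C}(u_{il}+u_{jl})\le2(k-1)h .$$
Hence $C$ is visible if $(k+1)H>3(k-1)h$. Both bounds are equalities when all distances within $C$ equal $h$ and all other distances equal $H$. This determines the threshold. ∎

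### A.4 Proof of Proposition 4

We have $r>0$ by Lemma 1, so we may assume $D>0$. Choose $a,b$ in the image of $C$ with $|a-b|=D$. Put
$$s=2(r+D),\qquad v=s(b-a)/D,\qquad\Delta(w)=|w+v|+|w-v|-2|w| .$$
Always $\Delta(w)\ge0$, and $\Delta(w)\ge s$ if $|w|\le s/2$. Choose $y\notin C$ attaining the gap. Then $|x_y-x_i|\le s/2$ for all $i\in C$.

**The bound $n/k$.** Move $x_y$ by $v$ and by $-v$, and add the two changes in stress. This gives
$$0\le2(n-1)s^2-2\sum_{l\ne y}u_{yl}\,\Delta(x_y-x_l)\le2ns^2-2kHs .$$
Thus $r+D\ge kH/(2n)$. Since $D\le6h$, we obtain $12(n/k)h(r+D)\ge HD$. This proves the proposition when $k\ge\sqrt n$.

**The bound $\sqrt n$.** Assume $k\le\sqrt n$. For $j\notin C$, put
$$\nu_j(z)=\frac{z-x_j}{|z-x_j|},\qquad\theta_j=|\nu_j(a)-\nu_j(b)|,\qquad\rho_j=\frac{|a-x_j|+|b-x_j|}2 .$$
We establish three inequalities.

First, apply Lemma 1 to $x^a$ and $x^b$, using the same vectors $e_{jl}$ for pairs outside $C$. By Lemma 2, both $g(x^a)$ and $g(x^b)$ have squared norm at most $3nk^2hD$. For $j\notin C$,
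$$g_j(x^a)-g_j(x^b)=k\big(u_j(\nu_j(a)-\nu_j(b))-(a-b)\big).$$
Hence $(\sum_ju_j^2\theta_j^2)^{1/2}\le2\sqrt{3nhD}+\sqrt n\,D\le6\sqrt{nhD}$. Since $u_j\ge H$,
$$\sum_{j\notin C}u_j\theta_j^2\le\frac{36nhD}H.\tag{1}$$

Second, subtract the equations $g_i(x)=0$ at $a$ and at $b$. The terms from inside $C$ have total norm at most $2kh$, so
$$\Big|n(a-b)-\sum_{j\notin C}u_j(\nu_j(a)-\nu_j(b))\Big|\le2kh .$$
A direct calculation gives $\langle\nu_j(a)-\nu_j(b),a-b\rangle=\rho_j\theta_j^2$. Therefore
$$\sum_{j\notin C}u_j\rho_j\theta_j^2\ge nD^2-2khD.\tag{2}$$

Third, we claim that
$$\Delta(a-x_j)\ge\frac{s^2\theta_j^2}{D^2}(\rho_j-2s).\tag{3}$$
Drop the subscript $j$ from $\nu,\theta,\rho$. Put $w=a-x_j$, $\alpha=|w|$ and $\beta=|b-x_j|$. Let $v_\perp$ be the component of $v$ orthogonal to $w$. Since $|w\pm v|^2=(\alpha\pm\langle\nu(a),v\rangle)^2+|v_\perp|^2$, we have
$$|w\pm v|\ge\alpha\pm\langle\nu(a),v\rangle+\frac{|v_\perp|^2}{2(\alpha+s)} .$$
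Using $b-a=\beta\nu(b)-\alpha\nu(a)$, we obtain
$$\Delta(w)\ge\frac{|v_\perp|^2}{\alpha+s}=\frac{s^2\theta^2}{D^2}\cdot\frac{\beta^2(1-\theta^2/4)}{\alpha+s}.$$
Now $\theta\le2$ and $D^2=(\alpha-\beta)^2+\alpha\beta\theta^2\ge\rho^2\theta^2$, so $\theta^2/4\le D/(2\rho)\le1$. Also $\beta\ge\rho-D/2$. Consequently
$$\beta^2(1-\theta^2/4)\ge\rho^2\Big(1-\frac D{2\rho}\Big)^3\ge\rho^2-\tfrac32D\rho\ge(\rho-s-2D)(\rho+s+D/2).$$
Since $\alpha\le\rho+D/2$ and $2D\le s$, this proves (3).

For $j=y$, the right side of (3) is nonpositive and the left side is at least $s$. Summing over $j$ and applying (1) and (2) therefore gives
$$\sum_{j\notin C}u_j\Delta(a-x_j)\ge Hs+ns^2-\frac{2khs^2}D-\frac{72nhs^3}{HD}.$$
On the other hand, Lemma 2 and $\Gamma\ge0$ give
$$2(n-k)s^2-2\sum_{j\notin C}u_j\Delta(a-x_j)=\frac{\Gamma(a+v)+\Gamma(a-v)-2\Gamma(a)}k\ge-6khD .$$
Together these yield
$$Hs\le3khD+\frac{2khs^2}D+\frac{72nhs^3}{HD}.$$
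Divide by $Hs$ and put $\zeta=sh\sqrt n/(HD)$. Using $k\le\sqrt n$, $s\ge2D$ and $D\le6h$, we find $1\le\frac{11}4\zeta+432\zeta^2$. Thus $\zeta>1/23$, which gives $46\sqrt n\,h(r+D)>HD$. ∎

### A.5 Proof of Proposition 5

Fix $m\ge2$, and let $e_1,\dots,e_m$ be the standard basis. For $2<\mu<3$, put $A=\operatorname{diag}(1,\mu,4,\dots,4)$ and $Q(z)=\langle Az,z\rangle$. For an ultrametric space with positive distances and weights $w_i>0$, define the **energy**
$$E(z)=\sum_iw_iQ(z_i)-2\sum_{i<j}w_iw_ju_{ij}|z_i-z_j| .$$
The points of a minimizer are distinct: if $z_i=z_j$, then moving $z_i$ by a small vector or by its negative lowers $E$. Hence minimizers satisfy
$$Az_i=\sum_{j\ne i}w_ju_{ij}\frac{z_i-z_j}{|z_i-z_j|}.\tag{4}$$
In particular, $\sum_iw_iz_i=0$ and $|z_i|\le\sum_jw_ju_{ij}$.

We first realize this energy as a limit of ordinary stress problems. We then build a rhombus of heavy points, and finally add $C$ and $y$.

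#### Realizing the energy

**Lemma 3.** *Suppose $w_i=\omega n_i$ for positive integers $n_i$. Put $n_0=\sum_in_i$, and suppose $\mu n_0$ is an integer. There are ultrametric spaces $X_L$ with at most $3mn_0$ points, consisting of $n_i$ copies of each $i$ and further points at distance at least $L$ from these copies, with the following property. As $L\to\infty$, every sequence of optimal embeddings has a subsequence whose restriction to the copies converges, up to isometries, to $z/(n_0\omega)$ for some minimizer $z$ of $E$.*

*Proof.* For $l=2,\dots,m$, add $M_l=(A_{ll}-1)n_0$ copies of a new point at distance $L^l$ from all earlier points. This is an ultrametric for large $L$. Write $f_l$ for the position of the new point, and $\sigma_0$ for the stress among the original copies. If $\sum_in_ix_i=0$ and $z=n_0\omega x$, then
$$\sigma_\infty(x):=\sigma_0(x)+\sum_{l=2}^mM_l\sum_in_i\langle x_i,e_l\rangle^2=\text{const}+\frac{E(z)}{n_0\omega^3}.\tag{5}$$

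For an upper bound, choose vectors with $|f_l|=L^l$ and $\langle f_l,f_{l'}\rangle=L^{2l}/2$ for $l<l'$. Their normalized Gram matrix tends to the identity, so they exist for large $L$ and we can arrange $f_l/L^l\to e_l$. Their mutual distances are exact, and $L^l-|f_l-x_i|\to\langle x_i,e_l\rangle$. Hence $\limsup\min\sigma\le\min\sigma_\infty$.

Now take optimal embeddings, translated so that $\sum_in_ix_i=0$. Their stress is bounded. Thus the $x_i$ are bounded, $|f_l|=L^l+O(1)$, and $|f_l-f_{l'}|=L^{l'}+O(1)$ for $l<l'$. It follows that the directions of the $f_l$ become orthogonal. After passing to a subsequence and applying an orthogonal map, we may assume that $f_l/|f_l|\to e_l$, that $L^l-|f_l|\to\gamma_l$, and that the $x_i$ converge. For the limiting $x$,
$$\liminf\min\sigma\ge\sigma_0(x)+\sum_lM_l\sum_in_i\big(\gamma_l+\langle x_i,e_l\rangle\big)^2\ge\sigma_\infty(x).$$
So $x$ minimizes $\sigma_\infty$ among centered configurations, and (5) completes the proof. ∎

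#### The rhombus

Take points $p,p'$ of weight $1$ and $q,q'$ of weight $\varepsilon$. Let $u(q,q')=1/2$, and let the other distances be $1$. We use the same letters for their positions, write $Z=(p,p',q,q')$, and call their energy $E_0(Z)$. Put
$$W(z)=Q(z)-2|z-p|-2|z-p'|,\qquad V_t(z;Z)=W(z)-2\varepsilon t\big(|z-q|+|z-q'|\big).$$
Thus $V_t$ is the energy, per unit weight, of a further point at distance $1$ from $p,p'$ and at distance $t$ from $q,q'$.

**Lemma 4.** *There are an integer $R$ and a nonempty open interval in $(2,3)$ such that, for $\varepsilon=1/R$ and every $\mu$ in this interval, the following hold for some $a>1$ and $b>0$.*

1. *Up to exchanging $p,p'$ or $q,q'$, the only minimizer of $E_0$ is $Z_0=(ae_1,-ae_1,be_2,-be_2)$. The Hessian there is positive definite.*
2. *The number $t_*=b/(2\varepsilon)$ lies in $(1/2,1)$, and $0$ is the only minimizer of $V_{t_*}(\cdot\,;Z_0)$.*

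*Proof.* We use the following identity twice. Let $e$ be a unit vector and write $z=\xi e+\eta$ with $\eta\perp e$. Put $\lambda=(|z+e|+|z-e|)/2$ and $\nu=(|z+e|-|z-e|)/2$. Then $|\nu|\le1$, $\xi=\lambda\nu$ and $|\eta|^2=(\lambda^2-1)(1-\nu^2)$. Hence
$$\xi^2+2|\eta|^2-2|z-e|-2|z+e|+4=\nu^2(\lambda-2)^2+2(1-\nu^2)(\lambda-1)^2.\tag{6}$$
This is nonnegative, and vanishes only at $0$ and $\pm2e$.

**Step 1: limits of minimizers.** Consider minimizers of $E_0$ along a sequence $(\varepsilon,\mu)\to(0,5/2)$ with $1/\varepsilon$ an integer. We pass to subsequences freely. We have
$$E_0=E_1(p,p')+\varepsilon\big(W(q)+W(q')\big)-\varepsilon^2|q-q'|,\qquad E_1=Q(p)+Q(p')-2|p-p'| .$$
The minimizers of $E_1$ are $\pm(e_1,-e_1)$, and its Hessian is positive definite there. We may therefore assume $(p,p')\to(e_1,-e_1)$. Each of $q,q'$ tends to a minimizer of the limiting $W$. By (6), these minimizers are $0$ and $\pm2e_1$.

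At such a point $c$, half the Hessian of the limiting $W$ is
$$S=\operatorname{diag}(1,\ 5/2-\beta,\ 4-\beta,\dots,4-\beta),\qquad\beta=\frac1{|c-e_1|}+\frac1{|c+e_1|}.$$
Here $\beta=2$ at $0$ and $\beta=4/3$ at $\pm2e_1$.

Suppose $q,q'$ have the same limit, and put $e=(q-q')/|q-q'|$. Stationarity gives $\nabla W(q)-\nabla W(q')=2\varepsilon e$. In the limit, $e$ is therefore an eigenvector of $S$ with eigenvalue $\kappa=\lim\varepsilon/|q-q'|$. Moving $q,q'$ in opposite directions $\pm v$ orthogonal to $e$, the second order condition gives $\langle Sv,v\rangle\ge\kappa|v|^2$. So $\kappa$ is the least eigenvalue of $S$. Thus
$$\kappa=1\ \text{ if }c=\pm2e_1,\qquad\kappa=\tfrac12\ \text{ and }\ e\to\pm e_2\ \text{ if }c=0.\tag{7}$$

**Step 2: both limits are $0$.** By (4), the vector of the $l$-th coordinates of the four points is either zero or an eigenvector, with eigenvalue $A_{ll}$, of the matrix
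$$(Bv)_i=\sum_{j\ne i}w_ju_{ij}\frac{v_i-v_j}{|z_i-z_j|}.$$
The limit of $B$ is block triangular. The block for $p,p'$ has eigenvalues $0$ and $1$. If $q,q'$ have different limits, the eigenvalues of their block belong to $\{4/3,2\}$. If they have a common nonzero limit, these eigenvalues are $4/3$ and $4/3+\kappa=7/3$.

Neither $5/2$ nor $4$ occurs in these cases, so the minimizers eventually lie on the first axis. On that axis, (5) identifies $E_0$ with the stress of a space with repeated points. By Proposition 3, the configuration given by the compatible order $p',q',q,p$ then also minimizes $E_0$. It has $q,q'=\pm(\varepsilon/2)e_1$, which contradicts (7).

**Step 3: uniqueness and symmetry.** Put $c=(q+q')/2$ and $\delta=(q-q')/(2\varepsilon)$. By Step 2 and (7), after relabeling,
$$(p,p',c,\delta)\to(e_1,-e_1,0,e_2).$$
The stationarity equations are $\nabla_{p,p'}E_0=0$ together with
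$$\nabla W(c+\varepsilon\delta)+\nabla W(c-\varepsilon\delta)=0,\qquad\frac{\nabla W(c+\varepsilon\delta)-\nabla W(c-\varepsilon\delta)}{2\varepsilon}=\frac\delta{|\delta|}.$$
They extend smoothly to $\varepsilon=0$. At the limit point their Jacobian is block triangular, with diagonal blocks $\nabla^2E_1$, $4S$ and
$$2S-(I-e_2e_2^{\mathsf T})=\operatorname{diag}(1,1,3,\dots,3).$$
By the implicit function theorem, they have a unique nearby solution for $(\varepsilon,\mu)$ near $(0,5/2)$.

The equations and the limit point are invariant under each coordinate reflection, provided we exchange $p,p'$ for the first reflection and $q,q'$ for the second. The solution is therefore a rhombus $Z_0$. The Jacobian remains invertible, so the Hessian of $E_0$ at this minimizer is nonsingular and hence positive definite. This proves (1) for all $(\varepsilon,\mu)$ close to $(0,5/2)$ with $1/\varepsilon$ an integer.

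**Step 4: choosing $\mu$.** With $\rho=\sqrt{a^2+b^2}$, the equations (4) for the rhombus are
$$a=1+\frac{2\varepsilon a}\rho,\qquad\mu=\frac\varepsilon{2b}+\frac2\rho .$$
Take any $b\in(\varepsilon,\varepsilon+\varepsilon^4)$, and use these equations to define $a\in(1,1+2\varepsilon)$ and $\mu$. For small $\varepsilon$, this rhombus is the solution from Step 3. The map $b\mapsto\mu$ is continuous, and is injective by uniqueness, so its image is an open interval. We have $t_*\in(1/2,1)$ and, uniformly in $b$,
$$a=1+2\varepsilon+o(\varepsilon),\qquad\mu-2/a=\tfrac12-b^2+O(\varepsilon^3).\tag{8}$$

**Step 5: the center is the only minimizer.** Write $V_*=V_{t_*}(\cdot\,;Z_0)$, so that
$$V_*(z)=W(z)-b\big(|z-be_2|+|z+be_2|\big).$$
Suppose $V_*$ has a nonzero minimizer $z$ along a sequence with $\varepsilon\to0$. By (6), we may assume that $z$ tends to $0$ or to $\pm2e_1$.

The function $W$ is convex on fixed neighborhoods of $\pm2e_1$, and has critical points there with value $-4$. If $z\to\pm2e_1$, it follows that $V_*(z)\ge-4-4\varepsilon+o(\varepsilon)$. This exceeds $V_*(0)=-4-8\varepsilon+o(\varepsilon)$. Hence $z\to0$.

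Near $0$ we have $V_*(z)-V_*(0)\ge|z|^2/4-2b|z|$, so $\zeta=z/b$ is bounded. Write $z_\perp=(z_2,\dots,z_m)$. Taylor expansion gives
$$W(z)-W(0)=Q(z)-\frac{2|z_\perp|^2}a-\frac{2z_1^2|z_\perp|^2}{a^3}+\frac{|z_\perp|^4}{2a^3}+O(|z|^6).$$
Using (8) and $4-2/a\ge1$, we obtain
$$0\ge\frac{V_*(b\zeta)-V_*(0)}{b^2}\ge F(\zeta)+b^2G(\zeta)+o(b^2),$$
where
$$F(\zeta)=|\zeta|^2-\tfrac12\zeta_2^2-|\zeta-e_2|-|\zeta+e_2|+2,\qquad G(\zeta)=-\zeta_2^2-2\zeta_1^2|\zeta_\perp|^2+\tfrac12|\zeta_\perp|^4 .$$
By (6), $F$ is nonnegative and vanishes only at $0$ and $\pm2e_2$. Since $G(\pm2e_2)=4>0$, we must have $\zeta\to0$.

The function $b^{-2}V_*(b\zeta)$ is even in $\zeta_\perp$. Its Hessian in these variables tends to $\operatorname{diag}(1,2,\dots,2)$ as $\varepsilon,\zeta\to0$. Thus the minimizer eventually has $\zeta_\perp=0$. But on the first axis, near $0$,
$$\frac{V_*(b\zeta_1e_1)-V_*(0)}{b^2}=\Big(\sqrt{1+\zeta_1^2}-1\Big)^2 .$$
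So $\zeta=0$, a contradiction. Any sufficiently large $R$ therefore works. ∎

#### The cluster and the outside point

Fix $R$ as in Lemma 4. Fix a rational $\mu$ in its interval whose denominator is a prime $P>2(R+1)$. Half the Hessian of $V_t(\cdot\,;Z_0)$ at $0$ is
$$\operatorname{diag}\big(1-t/t_*,\ \ \mu-2/a,\ \ 4-2/a-t/t_*,\ \dots,\ 4-2/a-t/t_*\big).\tag{9}$$
This is positive definite for $t=1/2$. For $t\le t_*$, every entry except the first is bounded below by a positive constant.

Add a point $y$ of weight $\omega$ and points $c_1,c_2$ of weights $w_1,w_2$. Assume that $w=w_1+w_2\ge\omega$ and $w_1,w_2\ge w/3$. For a constant $K\ge1$, put
$$\tau=\sqrt\omega+Kw,\qquad h=K\tau,\qquad H=(1-\tau)t_* .$$
We take $\tau$ small enough that $h\le1/2<H<1$. Extend the ultrametric as follows. The points $q,q',y$ have mutual distances $1/2$. The points $c_1,c_2$ have distance $h$ from each other and distance $H$ from $q,q',y$. All distances involving $p$ or $p'$ equal $1$.

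**Lemma 5.** *There are $K$ and $\tau_0>0$ such that, whenever $\tau<\tau_0$, every minimizer of the energy of these seven points satisfies $|c_i-y|<\frac34|c_1-c_2|$ for $i=1,2$.*

*Proof.* Throughout this proof, $\tau$ is small in terms of $K$, and constants in $O(\cdot)$ do not depend on $K$ or on the three new weights. Put $\ell=\omega/\tau+Kw$. Then
$$Kw\le\ell\le\tau,\qquad\omega+wh=\tau\ell,\qquad\ell^2\le2\omega+2K^2w^2\le3w.\tag{10}$$
The energy is
$$E=E_0(Z)+\omega V_{1/2}(y;Z)+\sum_iw_iV_H(c_i;Z)-2\omega H\sum_iw_i|c_i-y|-2w_1w_2h|c_1-c_2| .$$

**Step 1: locating a minimizer.** As $\tau\to0$, Lemma 4 gives $Z\to Z_0$ after relabeling, and then $c_i\to0$. It also gives $y\to0$. Indeed, $V_{1/2}-V_{t_*}$ is a positive multiple of $|z-be_2|+|z+be_2|$ at $Z_0$, and this is minimized at $0$.

Write $c_i=\xi_ie_1+c_i^\perp$ and $y=y_1e_1+y^\perp$. Stationarity gives $\nabla E_0(Z)=O(w)$, so $Z-Z_0=O(w)$. It then gives $\nabla V_{1/2}(y;Z_0)=O(w)$ and $\nabla V_H(c_i;Z_0)=O(w)$. The transverse gradient of $V_H(\cdot\,;Z_0)$ vanishes on the first axis near $0$. By (9),
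$$Z-Z_0=O(w),\qquad y=O(w),\qquad c_i^\perp=O(w).\tag{11}$$

**Step 2: reduction to two variables.** Reflecting the first coordinate and exchanging $p,p'$ preserves the energy and fixes $Z_0$. We may therefore assume $\xi_1\ge\xi_2$. Split $Z=Z^++Z^-$ into its even and odd parts under this symmetry, and define
$$E^+=E_0(Z^+)+\omega V_{1/2}(y^\perp;Z^+)+\sum_iw_iV_H(c_i^\perp;Z^+),$$
$$\varphi(\xi)=\sum_iw_i\big(\tau\xi_i^2-2\omega H|\xi_i|\big)-2w_1w_2h|\xi_1-\xi_2| .$$
The function $s\mapsto V_H(se_1+c_i^\perp;Z^+)$ is smooth and even near $0$. By (11),
$$V_H(se_1+c_i^\perp;Z^+)-V_H(c_i^\perp;Z^+)=s^2-2(1-\tau)b\big(\sqrt{b^2+s^2}-b\big)+O(ws^2).\tag{12}$$
This lies between $\tau s^2-O(ws^2)$ and $\tau s^2+O(ws^2+s^4)$.

Symmetry, local strong convexity of $E_0$, and (11) give, for a constant $\gamma>0$,
$$E_0(Z)\ge E_0(Z^+)+\gamma|Z^-|^2,$$
$$V_{1/2}(y;Z)=V_{1/2}(y^\perp;Z^+)+O(w^2),$$
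$$V_H(c_i;Z)=V_H(c_i;Z^+)+O\big(|\xi_i||Z^-|+|Z^-|^2\big).$$
Completing the square shows that the terms involving $Z^-$ contribute at least $-O(w^2|\xi|^2)$ to $E$. Moreover, $|c_i-y|\le|\xi_i|+O(w)$ and $|c_1-c_2|\le|\xi_1-\xi_2|+O(w)$. By (10) and (12),
$$\min E\ge E^++\varphi(\xi)-O\big(w^2|\xi|^2+w^2\tau\ell\big).$$

For comparison, use the positions $Z^+$, $y^\perp$ and $\xi_i^*e_1+c_i^\perp$, where
$$\xi_1^*=\frac{\omega H+w_2h}\tau,\qquad\xi_2^*=-\frac{\omega H+w_1h}\tau .$$
Here $\ell/3\le|\xi_i^*|\le\ell$. By (10) and (12), this configuration has energy at most $E^++\varphi(\xi^*)+O(w^2\ell^2)$. Hence
$$\varphi(\xi)-\varphi(\xi^*)\le O\big(w^2|\xi|^2+w^2\tau\ell\big).\tag{13}$$

**Step 3: the cluster splits.** Choose signs $s_i$ with $|\xi_i|=s_i\xi_i$. Let $J\in\{0,1,2\}$ count the places where $(s_1,s_2)$ differs from $(1,-1)$. Put
$$\eta_1=\frac{s_1\omega H+w_2h}\tau,\qquad\eta_2=\frac{s_2\omega H-w_1h}\tau .$$
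Completing squares gives the exact formula
$$\varphi(\xi)-\varphi(\xi^*)=\tau\sum_iw_i(\xi_i-\eta_i)^2+4JKw_1w_2\omega H .$$
In (13), use $|\xi|^2\le2|\xi-\eta|^2+4\ell^2$. Since $w\le\tau/K$, the resulting term $O(w^2|\xi-\eta|^2)$ is absorbed into the left side when $K$ is large. We conclude that
$$|\xi-\eta|^2=O(w\ell)=O(\ell^2/K),\qquad|\eta-\xi^*|\le2J\omega/\tau=O(\ell/K).$$
With (10) and (11), this yields
$$c_i=\xi_i^*e_1+O(\ell/\sqrt K),\qquad y=O(\ell/K).$$
The numbers $\xi_1^*,\xi_2^*$ have opposite signs. Their absolute values are at least $\ell/3$ and differ by a factor of at most $2$. Therefore
$$\frac{|c_i-y|}{|c_1-c_2|}\le\frac23+O(K^{-1/2}),$$
which is less than $3/4$ for a sufficiently large fixed $K$. ∎

#### Completing the construction

Given $n$ and $k$, take $RN$ copies of each of $p,p'$, $N$ copies of each of $q,q'$, and one copy of $y$. Take $\lceil k/2\rceil$ copies of $c_1$ and $\lfloor k/2\rfloor$ copies of $c_2$, and let these $k$ points form $C$. With $\omega=1/(RN)$, the weights are as in Lemma 5, and
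$$w=k\omega,\qquad n_0=2(R+1)N+k+1 .$$
The number $n_0$ is divisible by $P$ for one residue class of $N$ modulo $P$. Choose the largest $N$ in this class with $3mn_0\le n$.

If $\Lambda=\min(\sqrt n,n/k)$ is large in terms of $m$, then $N$ is at least a constant multiple of $n$. Thus $\tau=\sqrt\omega+Kk\omega\le K'/\Lambda$, where $K'$ depends only on $m$. For $\Lambda\ge\Lambda_m$ we obtain $\tau<\tau_0$ and
$$\frac Hh\ge\frac1{2K\tau}\ge c_m\Lambda .$$

Apply Lemma 3. For large $L$, the ultrametric space $X_L$ has at most $n$ points and contains $C$ as a cluster of height $h$ and isolation $H$. Every subsequential limit of its optimal embeddings satisfies the strict inequalities of Lemma 5. Hence all optimal embeddings of $X_L$ satisfy them once $L$ is large enough. ∎
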